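# Polynomial-time estimation of the madogram with missing entries and outliers in any dimension

Claude

*Autonomous unpublished manuscript*

## Résumé (Français)

On observe $T$ copies indépendantes d'un vecteur de dimension $d$, de marges continues inconnues et de copule de valeurs extrêmes quelconque. Chaque entrée est relevée avec une probabilité inconnue au moins égale à $1/2$, indépendamment des autres entrées et des valeurs. Un adversaire remplace ensuite une fraction inconnue $\varepsilon$ des lignes. Nous construisons un estimateur de rangs du madogramme et de la fonction de Pickands, dont chaque valeur se calcule en temps polynomial en $d$ et $T$. Avec probabilité au moins $1-1/T$, son erreur uniforme est au plus $C\varepsilon_T\log(e/\varepsilon_T)$, où $\varepsilon_T=\varepsilon+d(\log T)^3/\sqrt T\le1$ et $C$ est une constante absolue.

## Abstract (English)

We observe $T$ independent copies of a $d$-dimensional vector with unknown continuous margins and an arbitrary extreme value copula. Each entry is recorded with an unknown probability of at least $1/2$, independently of the other entries and of the values, so the sample may contain no complete row. An adversary then replaces an unknown fraction $\varepsilon$ of the rows.

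We construct a rank-based estimator of the madogram and of the Pickands dependence function, each value of which is computed in time polynomial in $d$ and $T$. With probability at least $1-1/T$, its uniform error is at most $C\varepsilon_T\log(e/\varepsilon_T)$, where $\varepsilon_T=\varepsilon+d(\log T)^3/\sqrt T\le1$ and $C$ is an absolute constant. The contamination term is free of the dimension and optimal up to its logarithm. By comparison, the empirical madogram and its median-of-means version can fail with a fraction of outliers of order $1/d$.

# Introduction

## Context

Maxima of rainfall or temperature are recorded over large networks of stations, and their dependence is commonly described by an extreme value copula. The madogram [Cooley et al., 2006; Naveau et al., 2009; Marcon et al., 2017] determines this copula and can be estimated from ranks. In practice the records have gaps, and some of them are wrong.

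[Boulin, 2021] treats these two defects separately for a pair of stations. For gaps, the report builds on the hybrid copula of [Segers, 2015], an approach extended to $d$ stations by [Boulin et al., 2022]. For outliers, it proposes a median-of-means estimator, and notes the drawback that the proportion of outliers must be known. Other robust methods include the bivariate estimator with covariates of [Escobar-Bach et al., 2018], and the parametric estimator of [Alquier et al., 2020], whose contamination acts on the copula scale.

Both defects become much more serious when $d$ is large. If entries are observed independently with probability $p$, a row is complete with probability $p^d$. Moreover, the maximum of $d$ weakly dependent variables is governed by marginal quantiles of order $1-1/d$. When $\varepsilon\gg1/d$, outliers can occupy all the corresponding ranks in every column.

We show that both difficulties can be overcome together, in polynomial time, without smoothness of the copula or knowledge of $\varepsilon$. To our knowledge, this is the first polynomial-time nonparametric estimator of the Pickands function with unknown margins whose contamination error does not grow with $d$.

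The estimator starts from moderate quantiles, which outliers barely move, and halves their exceedance rates repeatedly. By max-stability, the maximum of two rows must exceed the new thresholds in the same way as one row exceeds the old ones. About $\log d$ halvings are needed, so an error of order $\varepsilon$ in each is too much. To do better, we split the exceedances of a row into large and small clusters. The large clusters are controlled by the number of exceedances in the row. The small ones have a covariance that can be certified by semidefinite programming. A given cluster size matters in only about $\log(1/\varepsilon)$ halvings, and this removes the dimension.

Several tools are borrowed:

- Polynomial-time robust estimation through covariance constraints goes back to [Diakonikolas et al., 2016] and [Lai et al., 2016]. Semidefinite versions for the $\ell^1$ norm appear in [Steinhardt et al., 2018] and [Jain and Orlitsky, 2020].
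- Outliers combined with small displacements of all the rows are studied by [Nietert et al., 2024].
- The max-stability identity is used for testing by [Kojadinovic et al., 2011].
- Our last step uses the unbiased estimator from lossy population recovery [Dvir et al., 2012; Polyanskiy et al., 2017].
- Adaptation to $\varepsilon$ follows [Lepskii, 1991].

## Definitions and Notation

Let $X=(X_1,\dots,X_d)$, $d\ge2$, have continuous margins $F_j$, and put $Y_j=-\log F_j(X_j)$. Let $\mathcal S$ be the unit simplex of $\mathbb R^d$.

**Definition 1.** The vector $X$ has an *extreme value copula* if $\mathbb P(Y\ge z)=e^{-\ell(z)}$ for $z\in[0,\infty)^d$, with $\ell$ homogeneous of degree one. The *Pickands dependence function* $A:\mathcal S\to[1/d,1]$ is the restriction of $\ell$ to $\mathcal S$.

The multivariate madogram is
$$\nu(w)=\mathbb E\Big[\max_jF_j(X_j)^{1/w_j}-\frac1d\sum_jF_j(X_j)^{1/w_j}\Big].$$
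For an extreme value copula it satisfies [Marcon et al., 2017]
$$\nu(w)=\frac{A(w)}{1+A(w)}-\frac1d\sum_j\frac{w_j}{1+w_j}.\tag{1}$$

Subsets of $\{1,\dots,d\}$ are identified with their indicator vectors, and $|S|$ is the cardinality of $S$. Inequalities, $\vee$, $\wedge$ and $\lfloor\cdot\rfloor$ act coordinatewise on vectors. The norm $\|\cdot\|_1$ is the sum of the absolute entries of a vector or matrix, and $\preceq$ is the semidefinite order. The letter $C$ denotes absolute constants that may change from line to line.

Chapter 1 defines the estimator and states the main theorem. Chapter 2 gives a lower bound and examines the existing estimators. The proofs are in Chapter 3, and Appendix A states the cited tools.

# Chapter 1. Non parametric estimation with missing data and outliers

## 1.1 Definition of the estimator

**Assumption A.** The original sample consists of $T=4n$ independent copies of a vector $X$ with continuous margins and an extreme value copula.

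**Assumption B.** Entry $j$ of row $t$ is observed when $I_{tj}=1$. The $I_{tj}$ are independent of each other and of the sample, and $\mathbb P(I_{tj}=1)=p_j\ge1/2$.

**Assumption C.** An adversary who sees the whole original sample replaces at most $\varepsilon T$ rows, including their missingness patterns. The other rows are called *clean*.

The margins, the $p_j$ and $\varepsilon$ are unknown.

In each column, rank the observed entries in decreasing order, breaking ties by row number. Rank one is thus the largest value. Split the rows into $n$ consecutive groups of four. For integer vectors $0\le u\le v$, define two subsets for group $i$:

- $\xi_i(u)$ contains the columns $j$ observed in its first and second rows, with at least one of these two entries of rank at most $u_j$;
- $\zeta_i(v)$ contains the columns $j$ observed in its third and fourth rows, with the third-row entry of rank at most $v_j$.

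Given $v$, we look for $u$ such that these two sets have nearly the same law. Let $c$ be the $\lceil n/2\rceil$-th smallest of the numbers $|\zeta_i(v)|$. For now, fix a tuning parameter $\delta\in(0,1)$.

**Definition 2 (Certificate).** For an integer *radius* $r\ge1$, put $b_i=|\xi_i(u)|+|\zeta_i(v)|-2c+r$. A *certificate* consists of weights $\omega_i\in[0,1]$, vectors $e_i\in\mathbb R^d$ and a diagonal matrix $\Gamma$ such that, with $N_i=\omega_i(\xi_i(u)-\zeta_i(v))-e_i$,
$$\frac1n\sum_i\omega_i\ge1-7\delta,\qquad \|e_i\|_1\le\omega_ib_i,\qquad \frac1n\sum_iN_iN_i^\top\preceq\Gamma,\qquad \operatorname{tr}\Gamma\le\delta r^2.\tag{1.1}$$
It is *strong* if $7\delta$ and $\delta r^2$ can be replaced by $6\delta$ and $\delta r^2/2$. Its *direction* is
$$g=\frac1n\sum_{i:\,\omega_i>0}\omega_i\,\frac{\xi_i(u)-\zeta_i(v)}{b_i+2r}\in[-1,1]^d .$$

The constraints (1.1) are convex. We use a deterministic polynomial-time solver that returns either a certificate or nothing, and that returns a certificate whenever a strong one exists (Appendix A). For $r\ge2d$ a strong one always exists: take $\omega_i=1$, $N_i=0$ and $\Gamma=0$.

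To compare two subsets, put $\varphi(S)=(c+3r-|S|)_+$ and
$$m_r(S,S')=\min\Big\{1,\ \frac{|S\triangle S'|}{r},\ \frac{\varphi(S)+\varphi(S')}{r}\Big\}.$$
This is a pseudometric, because $\varphi$ is nonnegative and 1-Lipschitz for the Hamming distance.

**Definition 3 (Halving of $v$ at radius $r$).** Start from $x=0\in\mathbb R^d$ and repeat $\lceil d^2T/\delta^2\rceil$ times:

1. Put $u=\lfloor x\rfloor$. Let $\hat r$ be the first of the radii $r,2r,4r,\dots$ at which the solver returns a certificate, and let $g$ be its direction.
2. Call this iterate $u$ *retained* if $\hat r=r$.
3. Replace $x$ by the projection of $x-(\delta/d)g$ on the box $[0,v]$.

The halving *succeeds* if at least half of the iterates are retained. It then returns the retained $u$ that minimizes the average, over the retained iterates $u'$, of $n^{-1}\sum_im_r(\xi_i(u),\xi_i(u'))$.

Suitable radii depend on the unknown law, so we search over them. Put
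$$K=\lceil\log_2(d/\delta)\rceil,\qquad L=2+\log(1/\delta),\qquad\Lambda=3200L.$$
A *schedule* is a sequence of positive integers $a_1,\dots,a_K$ with sum at most $2K$. Its radii are $r_k=\lceil a_k2^k\Lambda/K\rceil$. There are at most $4^K\le4(d/\delta)^2$ schedules, and each satisfies
$$\sum_k2^{-k}r_k\le3\Lambda.\tag{1.2}$$

**Definition 4 (Estimator at level $\delta$).** Fix $w\in\mathcal S$ and discard the columns with $w_j<\delta/d$. For each remaining column:

- let $k_j\in\{0,\dots,K\}$ be the largest integer with $2^{k_j}w_j\le1$, and put $s_j=2^{k_j}w_j/64$;
- let $\hat p_j$ be the larger of $1/2$ and the observed fraction of the column;
- call $\lfloor T\hat p_j(1-e^{-s_j})\rfloor$ its *initial rank*.

Let $v^{(K)}$ equal the initial ranks on $\{j:k_j=K\}$ and zero elsewhere. Given a schedule, for $k=K,\dots,1$, halve $v^{(k)}$ at radius $r_k$. Obtain $v^{(k-1)}$ from the output by inserting the initial ranks on $\{j:k_j=k-1\}$.

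Take the first schedule for which all the halvings succeed, and set
$$\hat H=\frac1T\sum_{t=1}^T\prod_j\Big(1-\frac{\mathbb 1\{\text{entry }(t,j)\text{ is observed with rank}\le v^{(0)}_j\}}{\hat p_j}\Big),\qquad \hat A_\delta(w)=-64\log(\hat H\vee\tfrac12).\tag{1.3}$$
If no schedule succeeds, set $\hat A_\delta(w)=1$.

## 1.2 Concentration inequality

Put $\delta_T=d(\log T)^3/\sqrt T$. A number is called *dyadic* if it is a power of $1/2$.

**Proposition 1 (Known bound on the contamination).** *There are absolute constants $C_0$ and $\delta_0$, the latter dyadic, with the following property. Under Assumptions A, B and C, with probability at least $1-1/T$,*
$$\sup_{w\in\mathcal S}|\hat A_\delta(w)-A(w)|\le C_0\,\delta\log(1/\delta)$$
*for every dyadic $\delta\in[\varepsilon\vee\delta_T,\delta_0]$.*

To remove the tuning parameter, consider for dyadic $\delta\in[\delta_T,\delta_0]$ the intervals
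$$J_\delta=\{a\in[1/d,1]:|a-\hat A_\delta(w)|\le C_0\delta\log(1/\delta)\}.$$
Take the smallest $\delta$ for which $\bigcap_{\delta'\ge\delta}J_{\delta'}$ is nonempty, and let $\hat A(w)$ be the midpoint of this intersection. If there is no such $\delta$, put $\hat A(w)=1$. Define $\hat\nu(w)$ by substituting $\hat A(w)$ in (1).

**Theorem 1 (Robust estimation in polynomial time).** *For each $w\in\mathcal S$, the values $\hat A(w)$ and $\hat\nu(w)$ are computed from the ranks and the missingness pattern in time polynomial in $d$ and $T$. Suppose that Assumptions A, B and C hold and that*
$$\varepsilon_T=\varepsilon+\frac{d(\log T)^3}{\sqrt T}\le1 .$$
*Then, with probability at least $1-1/T$,*
$$\sup_{w\in\mathcal S}|\hat\nu(w)-\nu(w)|\le\sup_{w\in\mathcal S}|\hat A(w)-A(w)|\le C\,\varepsilon_T\log\frac e{\varepsilon_T},$$
*where $C$ is an absolute constant.*

**Remark 1.** The error is $O(\varepsilon\log(e/\varepsilon))$ once $T/(\log T)^6\ge d^2/\varepsilon^2$. If all $p_j=1/2$ and $d$ is large, a sample of this size is very unlikely to contain a clean complete row.

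# Chapter 2. Study of particular models

A common shock model shows that the dependence on $\varepsilon$ in Theorem 1 is optimal up to the logarithm, whatever the computing time.

**Proposition 2 (Lower bound).** *Let $0<\varepsilon\le1$ and $w=(\frac12,\frac12,0,\dots,0)$. For every $T=4n$ and every estimator of $A(w)$, there are a law and a randomized adversary satisfying Assumptions A, B and C under which the error is at least $\varepsilon/36$ with probability at least $3/8$.*

The independence model shows what goes wrong with the existing estimators. Take complete data and $\bar w=(1/d,\dots,1/d)$. On a block of $m$ rows, the empirical madogram replaces $F_j(X_j)$ by the increasing rank divided by $m+1$. The $d$-variate analogue of the estimator of [Boulin, 2021] is the median of these values over a fixed partition into blocks. A single block gives the usual estimator.

**Proposition 3 (Failure of the empirical madogram, and role of max-stability).** *Let $0<\varepsilon<1$.*

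*(i) Under independence, $\nu(\bar w)=\frac12-\frac1{d+1}$. For every partition, an adversary can make the median of the block madograms at most $\varepsilon+e^{-\varepsilon d/2}$.*

*(ii) If all copulas are allowed in Assumption A, every estimator of $\nu(\bar w)$ has error at least $\frac12(\frac12-\frac\varepsilon4-e^{-\varepsilon d/4})$ with probability at least $3/8$, for some law and randomized adversary.*

In (i), with $\varepsilon=10/d$ and $d$ large, independent components are reported as almost perfectly dependent.

# Chapter 3. Proofs

In Sections 3.1 to 3.5, $\delta\in[\varepsilon\vee\delta_T,\delta_0]$ is dyadic and $\delta_0$ is a sufficiently small absolute constant. Then $T$ is large and $d/\delta\le\sqrt T$. Consequently $K\le2\log T$, $2d/n\le\delta$, and every radius used is at most $T$. Put $\kappa=1/400$.

## 3.1 Poisson representation and uniform deviations

By Theorem A.1, $\ell(z)=\mathbb E\max_jz_jW_j$ with $\mathbb EW_j=1$. Let $\mu$ be the product of Lebesgue measure on $(0,\infty)$ and the law of $W$. The *cluster* of a point $(\tau,W)$ at level $z$ is $R(z)=\{j:\tau<z_jW_j\}$. For $S\ne\emptyset$ and $a>0$,
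$$\mu\{j\in R(z)\}=z_j,\qquad\mu\{R(z)\ne\emptyset\}=\ell(z),\qquad\mu\{R(az)=S\}=a\,\mu\{R(z)=S\}.\tag{3.1}$$
We may assume that each original row is generated by its own Poisson process of intensity $\mu$, with $\{j:Y_j<z_j\}$ equal to the union of the clusters $R(z)$.

Let $\Xi(z)$ be such a union, intersected with an independent set $O$ that contains each $j$ independently with probability $p_j^2$. The same process and the same $O$ are used for all $z$.

In group $i$, superpose the processes of the first two rows and double $\tau$. With the columns observed in both rows, this gives a copy $\Xi_i$ of $\Xi$. The process of the third row, with the columns observed in the last two rows, gives an independent copy $\Xi_i'$.

**Levels.** For an integer $u_j$, let $y_j(u_j)$ be the smallest multiple of $T^{-5}$ exceeding $Y_{tj}$ for all clean observed entries of column $j$ with rank at most $u_j$. Let it be zero if there are none. It is nondecreasing in $u_j$. Suppose that no cell $[aT^{-5},(a+1)T^{-5})$, $a\in\mathbb N$, contains two values $Y_{tj}$ from one column. Then, in every group with four clean rows,
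$$\xi_i(u)=\Xi_i(z),\quad\zeta_i(v)=\Xi_i'(z^*),\qquad\text{where } z=2y(u),\quad z^*=y(v).\tag{3.2}$$
We keep this notation. Note that $z\le2z^*$, and that an exact halving would give $z=z^*$.

**Distances.** Define $M_r(z,z')=\mathbb E\,m_r(\Xi(z),\Xi(z'))$ and
$$G_r(z)=\int(|R(z)|\wedge r)\,d\mu,\qquad\Delta_r(z,z')=2G_r(z\vee z')-G_r(z)-G_r(z').$$
The integrand of $\Delta_r$ is nonnegative and nondecreasing in $r$.

**Tests.** For $B\subset\{1,\dots,d\}$, let $\sigma_B$ be the vector equal to $1$ on $B$ and $-1$ elsewhere. For subsets $\xi,\zeta$, put
$$P=|\xi\cap B|+|\zeta\setminus B|-c+r,\qquad Q=|\xi\setminus B|+|\zeta\cap B|-c+r,\qquad f_B=\frac{P_+-Q_+}{P_++Q_++r}.$$
Unless stated otherwise, they are evaluated at $\xi=\Xi(z)$ and $\zeta=\Xi'(z^*)$.

**Small clusters.** A point is *small* if $|R(2z^*)|\le\delta r$, and *large* otherwise. Let $\xi^\circ,\zeta^\circ$ be the versions of $\Xi(z),\Xi'(z^*)$ built from the small points only, and let $\alpha,\alpha^*$ be their expectations. Put $Z=(\xi^\circ-\alpha)-(\zeta^\circ-\alpha^*)$. A group is *typical* if both $|\xi^\circ|$ and $|\zeta^\circ|$ are within $r/10$ of their expectations.

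**Lemma 1.** *With probability at least $1-1/T$, the cell condition above holds, and the original sample satisfies (i) and (ii) simultaneously for all parameter values. The parameters are the levels $y,z/2,z'/2,z^*\in[0,1]^d$ on the grid, the set $B$, the integers $c,r\le T$, the vector $\hat p$ and the dyadic $\delta$.*

*(i) The averages of the following statistics are within $\delta$ of their expectations:*

- *over groups, $f_B$, $m_r(\Xi(z),\Xi(z'))$, and the indicators of $Q<0$, of $|\zeta|\le c$, of $|\zeta|\ge c$, of $\Xi(z)\ne\Xi(z')$ and of being typical;*
- *over rows, $I_j$, $I_j\mathbb 1\{Y_j<y_j\}$ and $\prod_j(1-I_j\mathbb 1\{Y_j<y_j\}/\hat p_j)$.*

*(ii) The average over groups of $ZZ^\top\mathbb 1\{\|Z\|_1\le5Kr\}$ is within $\delta r^2/4$ of its expectation in the norm $\|\cdot\|_1$.*

*Proof.* The $Y_{tj}$ are standard exponential, so the cell condition fails with probability at most $dT^{-3}$. There are at most $T^{Cd}$ parameter values. The statistics in (i) lie in $[-1,1]$. By Hoeffding's inequality and a union bound, all their deviations are at most $C\sqrt{d\log T/T}\le\delta$, except with probability $1/(3T)$.

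The norm in (ii) is a maximum over $2^{d^2}$ sign matrices of averages of variables bounded by $25K^2r^2$. The same argument bounds it by $CK^2r^2\sqrt{(d^2+d\log T)/T}$, which is at most $\delta_Tr^2/4$ for large $T$. $\square$

We work on this event from now on. Its uniformity allows data-dependent parameters, which are held fixed inside $\mathbb P$ and $\mathbb E$.

At most $4\delta n$ groups are corrupted. Hence the observed group averages of $f_B$ are within $9\delta$ of their expectations. Those of the observable $[0,1]$-valued statistics in (i) are within $5\delta$.

Also $|\hat p_j-p_j|\le2\delta$. Let $\iota_j$ be the level of the initial rank of column $j$. The number of original observed entries with $Y_{tj}<\iota_j$ differs from that rank by at most $\delta T$. Lemma 1(i), applied first at level $1$ and then at level $\iota_j$, gives $\iota_j<1$ and
$$|\iota_j-s_j|\le C\delta,\qquad\text{hence}\qquad\iota_j\le2s_j\le1/32.\tag{3.3}$$
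Halvings never increase ranks. In every halving we therefore have
$$z,z^*\in[0,1/16]^d,\qquad\mathbb P(|\Xi(z^*)|\le c)\ge3/8,\qquad\mathbb P(|\Xi(z^*)|\ge c)\ge3/8.\tag{3.4}$$

## 3.2 From rows to clusters

The distance $M_r$ can be estimated from the data. The first step shows that it controls the unobserved clusters.

**Lemma 2.** *Under (3.4), $M_r(z,z^*)\ge\frac1{160}\min\{1,\Delta_r(z,z^*)/r\}$.*

*Proof.* We may assume $M_r(z,z^*)\le1/8$. If $|\Xi(z^*)|\le c$ and $|\Xi(z)|>c+r$, then $m_r=1$. Thus $\mathbb P(|\Xi(a)|\le c+r)\ge1/4$ for both $a=z$ and $a=z^*$. Fix either choice, and for $a\le y\le z\vee z^*$ put
$$\Phi(y)=\mathbb E\big[(|\Xi(y)\setminus\Xi(a)|\wedge2r)\,\mathbb 1\{|\Xi(a)|\le c+2r\}\big].$$
The definition of $m_r$ gives $\Phi(z\vee z^*)\le2rM_r(z,z^*)$. We claim that
$$\Phi(z\vee z^*)\ge\tfrac1{40}\min\{r,\ G_r(z\vee z^*)-G_r(a)\}.$$
This proves the lemma, since the last difference is at least $\Delta_r(z,z^*)/2$ for one choice of $a$.

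To prove the claim, assume $\Phi(z\vee z^*)\le r/16$. Move from $a$ to $z\vee z^*$ one coordinate at a time, and consider a move $y\to y'$ in coordinate $j$. By Markov's inequality, the event
$$\{|\Xi(a)|\le c+r,\ |\Xi(y)\setminus\Xi(a)|\le r\}$$
has probability at least $3/16$.

Delete the points with $j\in R(y')$. There is such a point with probability at most $1/16$, so the same event for the remaining points has probability at least $1/8$. It is independent of the deleted points and of $\{j\in O\}$.

Let $E=\{j\in R(y')\setminus R(y),\ |R(y)|<r\}$, so that $\mu(E)=G_r(y')-G_r(y)$. With probability at least $\frac14e^{-1/16}\mu(E)$, we have $j\in O$, exactly one point was deleted, and it lies in $E$. When both events occur, $|\Xi(a)|\le c+2r$, $|\Xi(y)\setminus\Xi(a)|<2r$, and the move adds $j$ to $\Xi(y)$. Therefore $\Phi(y')-\Phi(y)\ge\mu(E)/40$. Summing over the moves proves the claim. $\square$

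## 3.3 Properties of certificates

The next lemma bounds the direction of any certificate from below along the signs of $z-z^*$. The auxiliary level $\tilde z$ will absorb the rounding of ranks.

**Lemma 3.** *Let $g$ be the direction of a certificate at radius $r$. Suppose that $\mathbb P(\Xi(z)\ne\Xi(\tilde z))\le6\delta$, that $\tilde z_j\ge z_j^*$ for $j\in B$, and that $\tilde z_j\le z_j^*$ for $j\notin B$. Then*
$$\sigma_B\cdot g\ge M_r(z,z^*)/112-C\delta.$$

*Proof.* Let $P_i,Q_i,f_{B,i}$ be the values in the observed group $i$. Then $P_i-Q_i=\sigma_B\cdot(\xi_i-\zeta_i)$ and $P_i+Q_i=b_i+r$. Put $t_i=|\sigma_B\cdot N_i|/r$. Since $\sigma_B^\top\Gamma\sigma_B=\operatorname{tr}\Gamma$, the average of the $t_i^2$ is at most $\delta$.

Call $i$ regular if $\omega_i\ge1/2$ and $t_i\le1/2$. By Markov's inequality, the irregular groups form a fraction at most $18\delta$. For a regular group,
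$$|P_i-Q_i|\le b_i+rt_i/\omega_i\le P_i+Q_i.$$
So $P_i,Q_i\ge0$, and the $i$-th term of $\sigma_B\cdot g$ equals $\omega_if_{B,i}$. For any group, that term is at most $1+t_i$ in absolute value. By the Cauchy–Schwarz inequality on the irregular groups, $\sigma_B\cdot g$ is within $C\delta$ of the average of the $f_{B,i}$.

Apply Lemma 1 and then replace $z$ by $\tilde z$. With $P,Q,f_B$ now evaluated at $\xi=\Xi(\tilde z)$ and $\zeta=\Xi'(z^*)$, we obtain
$$|\sigma_B\cdot g-\mathbb Ef_B|\le C\delta,\qquad\mathbb P(Q<0)\le C\delta.$$

Let $P^*,Q^*,f^*$ be the values with $\xi$ replaced by $\xi^*=\Xi(z^*)$. Exchanging $\xi^*$ and $\zeta$ exchanges $P^*$ and $Q^*$. Hence $\mathbb Ef^*=0$, and $P^*$ has the law of $Q^*$. By the choice of $B$,
$$P\ge P^*,\qquad Q\le Q^*,\qquad(P-P^*)+(Q^*-Q)=h:=|\xi\triangle\xi^*|.$$
It follows that $f_B\ge f^*$ everywhere, and that $P^*,Q\ge0$ except with probability $C\delta$. When $P^*,Q\ge0$, put $D=P+Q+r$ and $D^*=P^*+Q^*+r$. Then
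$$f_B-f^*=\frac{2(PQ^*-P^*Q)+rh}{DD^*}\ge\frac{rh}{DD^*}.$$
If moreover $|\zeta|\le c$ and $m_r(\xi,\xi^*)>0$, one of $D,D^*$ is at most $6r$ and the other is at most $6r+h$. In that case $f_B-f^*\ge m_r(\xi,\xi^*)/42$.

Since $\zeta$ is independent of $(\xi,\xi^*)$, (3.4) yields $\mathbb Ef_B\ge M_r(\tilde z,z^*)/112-C\delta$. Finally, $M_r(\tilde z,z^*)\ge M_r(z,z^*)-6\delta$. $\square$

We now give a condition under which certificates exist. Put
$$\chi(x)=\min\{x^2/\delta,\ x,\ 1\},\qquad\Psi(z,\rho)=\int\chi(|R(z)|/\rho)\,d\mu .$$
Call $r$ *admissible* for $z^*$ if $\Psi(z^*,r)\le\kappa$ and $G_r(z^*)\le Kr$. Every larger radius is then admissible too.

**Lemma 4.** *If $r$ is admissible for $z^*$ and $\Delta_r(z,z^*)\le\kappa r$, there is a strong certificate at radius $r$.*

*Proof.* By (3.1), $\Psi(2z^*,r)\le2\kappa$. Hence
$$\int_{\rm small}|R(2z^*)|^2d\mu\le2\kappa\delta r^2,\qquad\int_{\rm large}(|R(2z^*)|\wedge r)\,d\mu\le2\kappa r.$$

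Write $o_{jl}=\mu\{\text{small},\ j,l\in R(z)\}$. The variance of $\xi_j^\circ$ is at most $o_{jj}$, and for $j\ne l$,
$$\operatorname{Cov}(\xi_j^\circ,\xi_l^\circ)=p_j^2p_l^2\,e^{-(o_{jj}+o_{ll}-o_{jl})}(1-e^{-o_{jl}})\in[0,o_{jl}].$$
Summing gives $\|\operatorname{Cov}\xi^\circ\|_1\le2\kappa\delta r^2$, and likewise for $\zeta^\circ$. By Chebyshev's inequality, a group is typical with probability at least $1-\delta$. Also
$$\|\alpha-\alpha^*\|_1\le\int_{\rm small}|R(z)\triangle R(z^*)|\,d\mu\le\Delta_r(z,z^*)\le\kappa r,\qquad\|\alpha^*\|_1\le G_r(z^*)\le Kr.$$

The bound on the large points gives $\mathbb P(|\zeta|-|\zeta^\circ|>r/10)\le20\kappa$. So $|\zeta|>\|\alpha^*\|_1+r/5$ has probability at most $20\kappa+\delta<3/8$. By (3.4), $c\le\|\alpha^*\|_1+r/5$.

For clean typical groups, take $\omega_i=1$ and $e_i=\xi_i-\zeta_i-Z_i$, so that $N_i=Z_i$. For the other groups, take $\omega_i=0$ and $e_i=0$. By Lemma 1, the average weight is at least $1-6\delta$. When $\omega_i=1$, we have $e_i=(\xi_i-\xi_i^\circ)-(\zeta_i-\zeta_i^\circ)+\alpha-\alpha^*$, and so
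$$\|e_i\|_1\le|\xi_i|+|\zeta_i|-|\xi_i^\circ|-|\zeta_i^\circ|+\kappa r\le|\xi_i|+|\zeta_i|-2c+\tfrac35r+2\kappa r\le b_i.$$

These groups also satisfy $\|Z_i\|_1\le2\|\alpha\|_1+2\|\alpha^*\|_1+r/5\le5Kr$. By Lemma 1(ii),
$$\frac1n\sum_iN_iN_i^\top\preceq\mathbb EZZ^\top+\Sigma$$
for a symmetric matrix $\Sigma$ with $\|\Sigma\|_1\le\delta r^2/4$. A symmetric matrix is dominated by the diagonal matrix of its absolute row sums. This provides $\Gamma$ with trace at most $(4\kappa+\frac14)\delta r^2\le\delta r^2/2$. $\square$

## 3.4 Analysis of one halving

**Lemma 5.** *There is an absolute constant $C_1$ such that the output of any successful halving at radius $r$ satisfies $\Delta_r(z,z^*)\le C_1\delta r$. If $r$ is admissible for $z^*$, the halving succeeds.*

*Proof.* Let $u_j^*$ be the largest integer in $[0,v_j]$ with $2y_j(u_j^*)\le z_j^*$. Let $\psi(0)=0$ and $\psi'(s)=(-1)\vee(s\wedge1)$, and put $H(x)=\sum_j\psi(x_j-u_j^*)$. Projection on $[0,v]$ does not increase $H$. Since $\psi'$ is 1-Lipschitz, one iteration changes $H$ by at most
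$$-\frac\delta d\,\nabla H(x)\cdot g+\frac{\delta^2}{2d}.$$
As $H\ge0$ and $H(0)\le dT$, the average of $\nabla H(x)\cdot g$ over the iterations is at most $2\delta$.

Fix an iteration. Let $\tilde z$ be obtained from $z$ by replacing $z_j$ with $z_j^*$ whenever $|x_j-u_j^*|<1$. With $u^+=(u+2)\wedge v$, we have $z\le\tilde z\le2y(u^+)$. The sets $\xi_i(u)$ and $\xi_i(u^+)$ differ in at most $2d$ groups. Lemma 1 therefore gives $\mathbb P(\Xi(z)\ne\Xi(\tilde z))\le2d/n+5\delta\le6\delta$.

On the other coordinates, either $\partial_jH=1$ and $z_j>z_j^*$, or $\partial_jH=-1$ and $z_j\le z_j^*$. So $\nabla H(x)$ is a convex combination of vectors $\sigma_B$ to which Lemma 3 applies. Consequently,
$$\text{the average of }M_{\hat r}(z,z^*)\text{ over the iterations is at most }C\delta.\tag{3.5}$$

Suppose that the halving succeeds. The average $\beta$ of $M_r(z,z^*)$ over the retained iterates is then at most $C\delta$. Some retained iterate is within $\beta$ of $z^*$, so its average $M_r$-distance to the retained iterates is at most $2\beta$. The empirical distances are accurate to $5\delta$, so the output has average distance at most $2\beta+10\delta$. Its distance to $z^*$ is thus at most $3\beta+10\delta$. Lemma 2 gives the first assertion.

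Now let $r$ be admissible. If $\hat r>r$, the solver returned nothing at radius $\hat r/2$. By Lemma 4,
$$\Delta_{\hat r}(z,z^*)\ge\Delta_{\hat r/2}(z,z^*)>\kappa\hat r/2.$$
Lemma 2 gives $M_{\hat r}(z,z^*)\ge\kappa/320$. By (3.5), this happens for a fraction at most $C\delta\le1/2$ of the iterations. $\square$

## 3.5 Existence of a successful schedule

This is the step that removes the dimension. Write $y^{(k)}=y(v^{(k)})$, and let $\iota^{(k)}$ equal $\iota_j$ on $\{j:k_j=k\}$ and zero elsewhere. If the halving of $v^{(k)}$ returns $u$ and $z=2y(u)$, then
$$z^*=y^{(k)},\qquad y^{(k-1)}=z/2+\iota^{(k-1)},\tag{3.6}$$
and the last two vectors have disjoint supports. By (3.3), $\sum_k2^{-k}\|\iota^{(k)}\|_1\le1$.

**Lemma 6.** *For every $w\in\mathcal S$, there is a schedule for which all the halvings succeed.*

*Proof.* Define
$$V(y,\rho)=\int_0^\rho\Psi(y,s)\,ds=\int\lambda_\rho(|R(y)|)\,d\mu,\qquad\lambda_\rho(x)=\int_0^\rho\chi(x/s)\,ds=x\int_{x/\rho}^\infty\frac{\chi(s)}{s^2}\,ds.$$
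The function $\lambda_\rho$ is nondecreasing, constant on $[\rho,\infty)$, and at least $x\wedge\rho$. Its derivative is at most $\int_0^\infty\chi(s)s^{-2}ds=L$. The function $\chi$ is nondecreasing, 2-Lipschitz, and constant on $[1,\infty)$. Comparing through $z\vee z^*$, we obtain for $\rho\le r$
$$V(z,\rho)\le V(z^*,\rho)+L\Delta_r(z,z^*),\qquad\Psi(z,r)\le\Psi(z^*,r)+2\Delta_r(z,z^*)/r.\tag{3.7}$$

The function $\Psi(y,\cdot)$ is bounded, continuous and nonincreasing, and tends to zero. So the supremum
$$U(y)=\sup_{\rho\ge0}\{V(y,\rho)-\kappa\rho\}\ge0$$
is attained at $\rho(y)=\inf\{\rho>0:\Psi(y,\rho)\le\kappa\}$. Put $U_k=2^{-k}U(y^{(k)})$ and $\rho_k=2^{-k}\rho(y^{(k)})$. The level $y^{(k)}$ depends only on $a_{k+1},\dots,a_K$, so we may choose successively
$$a_k=1+\lfloor K\rho_k/\Lambda\rfloor.$$

We prove by downward induction on $k$ that the halvings $K,\dots,k+1$ succeed, that $\sum_{i>k}2^{-i}r_i\le3\Lambda$, and that
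$$U_k+\frac\kappa4\sum_{i\ge k}\rho_i\le L\sum_{i\ge k}2^{-i}\|\iota^{(i)}\|_1+C_1L\delta\sum_{i>k}2^{-i}r_i.\tag{3.8}$$
For $k=K$, this follows from $V(y,\rho)\le L\|y\|_1$.

Assume these statements at some $k\ge1$. The right side of (3.8) is at most $L+3C_1L\delta\Lambda\le2L$. Hence $\sum_{i\ge k}\rho_i\le8L/\kappa=\Lambda$. This gives $\sum_{i\ge k}a_i\le2K$ and $\sum_{i\ge k}2^{-i}r_i\le3\Lambda$.

Moreover $r_k>\rho(y^{(k)})$. Since $r_k\ge2^k\Lambda/K$,
$$G_{r_k}(y^{(k)})\le V(y^{(k)},r_k)\le2^{k+1}L+\kappa r_k\le Kr_k.$$
So $r_k$ is admissible. By Lemma 5, halving $k$ succeeds and $\Delta_{r_k}(z,z^*)\le C_1\delta r_k$.

Let $\rho'=\rho(y^{(k-1)})$. By (3.6), (3.1) and the Lipschitz bound on $\lambda_{\rho'}$,
$$U(y^{(k-1)})+\frac\kappa4\rho'=V(y^{(k-1)},\rho')-\frac{3\kappa}4\rho'\le\frac12\Big\{V(z,\rho')-\frac{3\kappa}2\rho'\Big\}+L\|\iota^{(k-1)}\|_1.$$
By (3.7), $\Psi(z,r_k)\le\kappa+2C_1\delta\le3\kappa/2$. Replacing $\rho'$ by $\rho'\wedge r_k$ therefore does not decrease the expression in braces. By (3.7) again, that expression is at most $U(y^{(k)})+C_1L\delta r_k$. Multiplying by $2^{-(k-1)}$ gives
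$$U_{k-1}+\frac\kappa4\rho_{k-1}\le U_k+C_1L\delta\,2^{-k}r_k+L\,2^{-(k-1)}\|\iota^{(k-1)}\|_1,$$
which proves (3.8) at $k-1$. The case $k=1$ shows that $(a_k)$ is a schedule and that all its halvings succeed. $\square$

## 3.6 Proof of the concentration inequality

**Proof of Proposition 1.** Fix $w$. By Lemma 6, Definition 4 selects a successful schedule. Put
$$q^{(k)}=2^{-k}y^{(k)}+\sum_{i<k}2^{-i}\iota^{(i)}.$$
Then $q^{(0)}=y^{(0)}$. By (3.3), the inequality $2^{-k_j}<2w_j$ and the fact that the discarded weights sum to at most $\delta$,
$$|\ell(q^{(K)})-A(w)/64|\le\|q^{(K)}-w/64\|_1\le C\delta.$$

By (3.6), the vectors $2^kq^{(k)}$ and $2^kq^{(k-1)}$ are obtained from $z^*$ and $z$ by adding one and the same vector, whose support is disjoint from theirs. So (3.1) and Lemma 5 give
$$2^k|\ell(q^{(k)})-\ell(q^{(k-1)})|\le\mu\{\text{exactly one of }R(z),R(z^*)\text{ is empty}\}=\Delta_1(z,z^*)\le C_1\delta r_k.$$
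Summing over $k$ and using (1.2),
$$|\ell(y^{(0)})-A(w)/64|\le C\delta L.$$

By Lemma 1 and Assumption C, $\hat H$ is within $3\delta$ of
$$\mathbb E\prod_j\Big(1-\frac{p_j}{\hat p_j}\mathbb 1\{Y_j<y_j^{(0)}\}\Big).$$
This product equals one if $Y\ge y^{(0)}$. Otherwise its absolute value is at most $4\delta$. Hence $|\hat H-e^{-\ell(y^{(0)})}|\le7\delta$, and so $|\hat H-e^{-A(w)/64}|\le C\delta L$. The logarithm is Lipschitz on $[1/2,1]$, which gives the stated bound. The event of Lemma 1 depends on neither $w$ nor $\delta$. $\square$

**Proof of Theorem 1.** There are $O(\log T)$ values of $\delta$. Each involves at most $4T$ schedules of $O(\log T)$ halvings. A halving has at most $T^2$ iterations, each with $O(\log d)$ calls to the solver, followed by pairwise comparisons of the iterates. The running time is therefore polynomial.

For the error bound we may assume $\varepsilon_T\le\delta_0$, after enlarging $C$. Let $\delta^*$ be the smallest dyadic number not less than $\varepsilon\vee\delta_T$. Then $\varepsilon_T/2\le\delta^*\le2\varepsilon_T$ and $\delta^*\le\delta_0$. On the event of Proposition 1, $A(w)\in J_\delta$ for all $\delta\ge\delta^*$. Thus $\hat A(w)\in J_{\delta^*}$, and
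$$|\hat A(w)-A(w)|\le2C_0\delta^*\log(1/\delta^*).$$
Finally, $a\mapsto a/(1+a)$ is 1-Lipschitz on $[0,1]$, which gives the bound for $\hat\nu$. $\square$

## 3.7 Proofs for the particular models

We use the standard two-point argument (see, for example, [Chen et al., 2018]). Suppose that two laws can be coupled so as to differ with probability at most $\varepsilon/4$, and give the coupled rows the same missingness patterns. By Markov's inequality, an adversary can turn a sample of the first law into a sample of the second with probability at least $3/4$. For one of the two laws, any estimator then errs by at least half the gap between the two target values, with probability at least $3/8$.

**Proof of Proposition 2.** Let $E_0,\dots,E_d$ be independent standard exponential variables, and put $a=\varepsilon/8$. The first law is that of $(-E_j)_{j\ge1}$. For the second, replace $E_j$ by $E_j\wedge(E_0/a)$ for $j=1,2$. The two vectors differ with probability at most $2a$. Both have extreme value copulas, and their values of $A(w)$ are $1$ and $(1+a/2)/(1+a)$. The gap is at least $\varepsilon/18$. $\square$

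**Proof of Proposition 3.** (i) The value of $\nu(\bar w)$ follows from (1). In each block of size $m$, replace $\lfloor\varepsilon m\rfloor$ rows by rows exceeding the clean ones in every coordinate. The normalized ranks of the clean rows are then at most
$$1-\frac{\lfloor\varepsilon m\rfloor+1}{m+1}\le1-\frac\varepsilon2.$$
Every block madogram is therefore at most $\varepsilon+(1-\varepsilon/2)^d$.

(ii) Compare the uniform law on $[0,1]^d$ with the mixture that gives it weight $1-\varepsilon/4$ and gives weight $\varepsilon/4$ to the uniform law on $[1,2]^d$. The expectation of $\max_jF_j(X_j)^d$ is $1/2$ for the first law. It is at most $\varepsilon/4+(1-\varepsilon/4)^d$ for the second. The other term of the madogram is the same for both. $\square$

# Conclusion

When entries are observed independently with probability at least $1/2$, the madogram of an extreme value copula can be estimated in polynomial time from an incomplete and contaminated sample. The price of an unknown fraction $\varepsilon$ of outliers is $O(\varepsilon\log(e/\varepsilon))$ in every dimension.

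Several questions remain open. We do not know whether the logarithm is necessary for polynomial-time methods, and we do not claim that the sampling term $d(\log T)^3/\sqrt T$ is optimal. The bound concerns absolute error, so it says little at points where $A(w)$ is smaller than the bound itself. Observation probabilities below $1/2$ are not covered, because the products in (1.3) are then no longer bounded by one. Finally, the constants and the degree of the running time are large, and we have not tested the estimator numerically.

# Appendix A. Auxiliary results

**Theorem A.1** ([de Haan, 1984]). *For every extreme value copula there is a nonnegative random vector $W$ with $\mathbb EW_j=1$ and $\ell(z)=\mathbb E\max_jz_jW_j$. If $(\tau_l,W_l)_l$ is a Poisson process whose intensity is the product of Lebesgue measure on $(0,\infty)$ and the law of $W$, then $(\min_l\tau_l/W_{lj})_j$ has the law of $Y$.*

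**Theorem A.2** (Ellipsoid method, [Grötschel et al., 1988]). *Let a closed convex subset of a known ball of radius $R$ have a polynomial-time separation procedure, and let $\eta>0$. In time polynomial in the input size, $\log R$ and $\log(1/\eta)$, one can find a point of the set or conclude that it contains no ball of radius $\eta$.*

This theorem provides the solver of Section 1.1. The set defined by (1.1) is bounded. By a Schur complement, its matrix constraint is a linear matrix inequality, so the set is convex and admits polynomial-time separation.

Remove the variables that are forced to vanish, namely $\omega_i$ when $b_i<0$ and $e_i$ when $b_i\le0$. Since the $b_i$ are integers, the point $\omega_i=1/2$, $e_i=0$, $\Gamma=d\,\mathrm{Id}$ satisfies the remaining box, $\ell^1$ and matrix constraints with a margin of at least $1/2$. Move a strong certificate a fraction $\delta/(4d^2)$ of the way towards this point. The result satisfies all the remaining constraints with an inverse-polynomial margin, so it is the centre of a feasible ball of inverse-polynomial radius.
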